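# A Leave-One-Out Proof of the Blockwise Risk Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound on the best attainable prediction error can rule out a whole class of decoders. Kumar and Kargaran (2026) obtain such bounds by fitting a Lipschitz decoder to $b$ iid observations and dividing the residual sum of squares by $b-1$. Their main theorem states that the expected score increases with $b$ and, on a compact feature space, tends to the optimal class risk. We give a simpler proof of the full theorem. Monotonicity, the risk bound, and convergence all follow from one deterministic lemma about deleting an observation. The proof needs no compactness or covering of the decoder class, no law of large numbers, and no concentration inequality. It also extends convergence to separable pseudometric spaces and sharpens their error bound in terms of feature covering numbers.

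## 1 Introduction

A decoder fitted to a block of observations tends to have a smaller error on that block than any admissible decoder has in the population. We study this gap by asking what changes when one observation is deleted.

Suppose first that all $b$ observations have the same feature value and that their targets lie in an interval of length $D$. The fitted value is then the sample mean. Deleting an observation with residual $e$ lowers the residual sum of squares by exactly $be^2/(b-1)$, and it moves the fitted value by at most $D/b$. Both facts have counterparts for arbitrary features under Lipschitz constraints. The first gives monotonicity of the expected scores, and the second gives their convergence.

*The block hierarchy.* Let $T_b$ be the least total squared error of a $\kappa$-Lipschitz decoder on $b$ iid observations, divided by $b-1$. Write $\mathcal W_b=\mathbb E[T_b]$, and let $R_\kappa^*$ be the optimal population risk. The theorem "Blockwise risk hierarchy" of Kumar and Kargaran (2026, Section 4.2) gives

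$$
0\le \mathcal W_2\le \mathcal W_3\le\cdots\le R_\kappa^*,
$$

with limit $R_\kappa^*$ on compact metric feature spaces. It also evaluates $T_2$, bounds the range of $T_b$, and compares each block with its subsets. Theorem 2 below restates all of these assertions under the original hypotheses.

*Deleting one observation.* Lemma 1 shows that a deletion lowers the residual sum of squares by at least $be^2/(b-1)$. It also shows that the prediction at the deleted feature moves by at most $D/N$, where $N$ observations share that feature. After the features are rounded to $M$ values, the quantities $1/N$ sum to at most $M$ over the block. Training error is therefore close to leave-one-out error, whose expectation is at least $R_\kappa^*$.

*Relation to prior work.* The theorem is due to Kumar and Kargaran, and theirs is the only earlier proof we know. Leave-one-out arguments are classical. Our contribution is to derive the hierarchy from one such argument. No result cited in Section 2 is assumed in the proof.

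## 2 Related Work

*The original proof.* Kumar and Kargaran (2026) obtain the risk bound from unbiasedness of the sample variance. They obtain monotonicity by expanding that variance over pairs and counting the subsets that contain each pair. For convergence, they apply the Arzelà–Ascoli theorem to the decoder class, prove a uniform strong law through finite nets of decoders, and use dominated convergence. We replace these three arguments. We keep their use of constant shifts and clipping, their convexity argument for the range of $T_b$, and the extension formula of McShane (1934).

*Sample-average minima.* Mak, Morton, and Wood (1999) average over single deletions to show that expected sample-average minima increase with sample size. The normalization by $b-1$ requires a stronger inequality. Lemma 1(a) supplies it, as a constrained version of the updating formula for a centered sum of squares (Welford, 1962).

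*Algorithmic stability.* Bounding generalization error through the effect of a deletion is the stability method; see Bousquet and Elisseeff (2002) and Koren and Levy (2015). The closest result to Lemma 1(b) is that of Gonen and Shalev-Shwartz (2018). They bound the average stability of convex-constrained linear prediction by a multiple of dimension over sample size. For indicator features, this gives our term $M/b$ up to a constant. In that case the Gram matrix is diagonal, and a direct one-line estimate suffices.

*Lipschitz regression and discretization.* Finite nets of the feature space are a standard tool in Lipschitz regression (Gottlieb, Kontorovich, and Krauthgamer, 2017). Xu and Mannor (2012) bound generalization error by comparing cell frequencies with cell probabilities. For Gaussian regression on a cube, Wang (2026) studies Lipschitz fits to bin means and bounds the pointwise variance of Lipschitz least squares by a leave-one-out argument.

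## 3 Prediction Risk and Block Fits

*Decoders and their risk.* Let $U$ be a random feature in a space $\mathcal U$ with a measurable, finite-valued pseudometric $d$. In applications, $U=\Gamma(X)$ is a fixed representation of an input $X$. The target $Y$ lies almost surely in $I=[y_-,y_+]$. Put $D=y_+-y_->0$ and $B=D^2$. For $\kappa\ge0$, let $\mathcal G$ be the class of measurable $\kappa$-Lipschitz maps $\mathcal U\to I$, and define

$$
R(f)=\mathbb E[(Y-f(U))^2],\qquad R_\kappa^*=\inf_{f\in\mathcal G}R(f).
$$

Factoring a difference of squares gives

$$
|(y-s)^2-(y-t)^2|\le 2D|s-t|\qquad(y,s,t\in I).\tag{1}
$$

*The fit of a block.* A block is a list $(u_j,y_j)_{j=1}^b$ in $\mathcal U\times I$, with $b\ge1$. Its feasible set and minimum total squared error are

$$
K=\{v\in\mathbb R^b:\ |v_i-v_j|\le\kappa d(u_i,u_j)\text{ for all }i,j\},
\qquad Q=\min_{v\in K}\|y-v\|_2^2 .
$$

The set $K$ is nonempty, closed, and convex, so there is a unique minimizer $v$. Clipping coordinates to $I$ maps $K$ into itself without increasing the distance to $y$, so $v\in I^b$. The *fit* of the block is

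$$
g(u)=\min\Bigl\{y_+,\ \min_{j}\bigl(v_j+\kappa d(u,u_j)\bigr)\Bigr\}.\tag{2}
$$

This is an $I$-valued minimum of finitely many measurable $\kappa$-Lipschitz functions, so $g\in\mathcal G$. The constraints on $v$ give $g(u_j)=v_j$. Hence the residuals $e_j=y_j-g(u_j)$ satisfy $\sum_je_j^2=Q$.

For any $\kappa$-Lipschitz $f:\mathcal U\to\mathbb R$, the segment from $v$ to $(f(u_j))_j$ lies in $K$. The squared distance to $y$ has nonnegative derivative at $v$ along this segment. This is the usual projection inequality:

$$
\sum_{j=1}^b e_j\bigl(f(u_j)-g(u_j)\bigr)\le0.\tag{3}
$$

## 4 The Hierarchy from a Single Deletion

### 4.1 Two Bounds for a Deleted Observation

For a block of size $b\ge2$, let $Q_{-i}$ and $g_{-i}$ be the minimum error and the fit after observation $i$ is deleted. Let $N_i\ge1$ count the indices $j$ in the full block with $u_j=u_i$.

**Lemma 1 (Deleting one observation).** *For every $i$,*

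$$
\text{(a)}\quad Q_{-i}\le Q-\frac{b}{b-1}\,e_i^2,
\qquad\qquad
\text{(b)}\quad |g(u_i)-g_{-i}(u_i)|\le\frac{D}{N_i}.
$$

**Proof.** *Change in the error.* Taking $f=g\pm1$ in (3) gives $\sum_je_j=0$. The residuals that remain after the deletion therefore have mean $c=-e_i/(b-1)$. The predictions $g(u_j)+c$ are feasible for the smaller block, so

$$
Q_{-i}\le\sum_{j\ne i}(e_j-c)^2=Q-e_i^2-(b-1)c^2=Q-\frac b{b-1}e_i^2 .
$$

*Change in the prediction.* Put $\delta_j=g(u_j)-g_{-i}(u_j)$, so that $y_j-g_{-i}(u_j)=e_j+\delta_j$. Apply (3) to the full block with $f=g_{-i}$, and to the smaller block with $f=g$. This gives $\sum_je_j\delta_j\ge0$ and $\sum_{j\ne i}(e_j+\delta_j)\delta_j\le0$. Since $\delta_j=\delta_i$ whenever $u_j=u_i$,

$$
N_i\delta_i^2\le\sum_j\delta_j^2\le\sum_j(e_j+\delta_j)\delta_j\le(e_i+\delta_i)\delta_i\le D|\delta_i|.
$$

The last step uses $y_i,g_{-i}(u_i)\in I$. Thus $|\delta_i|\le D/N_i$. ∎

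### 4.2 Monotonicity and Convergence of Expected Scores

Let $(U_j,Y_j)_{j=1}^b$, $b\ge2$, be iid copies of $(U,Y)$, and let $Q$ be the minimum error of this block. Define

$$
T_b=\frac{Q}{b-1},\qquad \mathcal W_b=\mathbb E[T_b].
$$

We keep the original convention that block scores are measurable. For $S\subseteq\{1,\dots,b\}$ with $|S|=m\ge2$, let $T_m(S)$ be the score of the block indexed by $S$, normalized by $m-1$.

**Theorem 2 (Blockwise risk hierarchy; Kumar and Kargaran, 2026).**

1. *The score of a pair is*
$$
T_2=\tfrac12\bigl(|Y_1-Y_2|-\kappa d(U_1,U_2)\bigr)_+^2 .
$$
*Thus $\mathcal W_2$ equals the population pair score $\frac12\mathbb E(|Y_1-Y_2|-\kappa d(U_1,U_2))_+^2$ for independent draws.*

2. *For every $b\ge2$,*
$$
0\le T_b\le C_b:=\frac{B\lfloor b^2/4\rfloor}{b(b-1)},\qquad \mathcal W_b\le R_\kappa^* .
$$

3. *For $2\le m\le b$,*
$$
\binom bm^{-1}\sum_{|S|=m}T_m(S)\le T_b.\tag{4}
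$$
*Hence $\mathcal W_2\le\mathcal W_3\le\cdots\le R_\kappa^*$.*

4. *When $(\mathcal U,d)$ is a compact metric space, $\mathcal W_b\uparrow R_\kappa^*$ as $b\to\infty$.*

**Proof.** *Pair score and range.* For $b=2$, the set $K$ is the strip $|v_1-v_2|\le L$ with $L=\kappa d(U_1,U_2)$. Its distance from $(Y_1,Y_2)$ is $(|Y_1-Y_2|-L)_+/\sqrt2$, which proves assertion 1.

For any $b$, constant vectors are feasible, so $0\le Q\le\sum_j(Y_j-\bar Y)^2$, where $\bar Y$ is the sample mean. This convex function of the targets is largest at a vertex of $I^b$. At a vertex with $k$ coordinates equal to $y_+$, its value is $Bk(b-k)/b\le B\lfloor b^2/4\rfloor/b$. Therefore $0\le T_b\le C_b$.

*Monotonicity and risk bound.* For $b\ge3$, average Lemma 1(a) over $i$ and divide by $b-2$:

$$
\frac1b\sum_{i=1}^b\frac{Q_{-i}}{b-2}\le\frac1{b-2}\Bigl(Q-\frac Q{b-1}\Bigr)=T_b .
$$

So deleting a uniformly chosen observation from any fixed block of size at least three does not increase the score on average. Repeating this $b-m$ times leaves a uniformly chosen subset of size $m$, which proves (4). Taking expectations gives $\mathcal W_m\le\mathcal W_b$.

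Every $f\in\mathcal G$ gives feasible predictions, so for $n\ge b$,

$$
\mathcal W_b\le\mathcal W_n\le\frac n{n-1}R(f).
$$

Letting $n\to\infty$ and taking the infimum over $f$ completes assertions 2 and 3.

*Convergence.* Fix a set $F\subseteq\mathcal U$ of $M\ge1$ points. Let $\pi(u)$ be a nearest point of $F$, with ties broken in a fixed order. Every $f\in\mathcal G$ satisfies

$$
|f(u)-f(\pi(u))|\le\rho_F(u):=\min\{D,\ \kappa d(u,\pi(u))\}.
$$

Let $\widetilde Q$, $g$, $g_{-i}$, and $N_i$ refer to the rounded block $(\pi(U_j),Y_j)_{j=1}^b$. Evaluating the fit of the original block on the rounded one and using (1) gives $\widetilde Q\le Q+2D\sum_i\rho_F(U_i)$. By Lemma 1(b),

$$
|g_{-i}(U_i)-g(\pi(U_i))|\le\rho_F(U_i)+D/N_i .
$$

Each point of $F$ that occurs in the rounded block contributes exactly one to $\sum_i1/N_i$, so this sum is at most $M$. A second use of (1) yields

$$
\sum_i\bigl(Y_i-g_{-i}(U_i)\bigr)^2
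\le\widetilde Q+2D\sum_i\Bigl(\rho_F(U_i)+\frac D{N_i}\Bigr)
\le Q+4D\sum_i\rho_F(U_i)+2BM.\tag{5}
$$

The terms on the left are measurable. Indeed, the rounded features have finitely many configurations, and for each of them the vector $v$ in (2) is a projection onto a fixed closed convex set, hence continuous in the targets.

The decoder $g_{-i}$ belongs to $\mathcal G$ and is independent of $(U_i,Y_i)$. Each term on the left of (5) therefore has expectation $\mathbb E[R(g_{-i})]\ge R_\kappa^*$. Since $\mathbb E[Q]\le b\mathcal W_b$, we obtain

$$
0\le R_\kappa^*-\mathcal W_b\le4D\,\mathbb E[\rho_F(U)]+\frac{2BM}{b}.\tag{6}
$$

If $\mathcal U$ is compact, then for each $r>0$ there is a finite $F$ with $\rho_F\le\kappa r$. Letting $b\to\infty$ and then $r\to0$ in (6) proves assertion 4. ∎

## 5 Discussion and Limitations

*What has been simplified.* The table compares the three main steps.

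| Step | Original proof | Present proof |
|---|---|---|
| Subset comparison | Pairwise variance identity and binomial double counting | Average of Lemma 1(a) |
| Risk bound | Separate argument from unbiased sample variance | Consequence of monotonicity |
| Convergence | Arzelà–Ascoli, nets of decoders, uniform strong law, dominated convergence | Sum of Lemma 1(b) over a rounded block |

The main saving is in the last row. We never compare empirical and population risks uniformly over $\mathcal G$. Inequalities (4) and (5) hold for every data set, and the sampling law enters only when expectations are taken.

*Other routes to convergence.* The original convergence step could also be shortened by citing Wasserstein convergence of empirical measures, or by using the cell-frequency argument of Xu and Mannor (2012). The first moves the work into the cited theorem. The second partitions the targets as well as the features and needs an estimate of multinomial fluctuations. Both still establish a uniform law over $\mathcal G$, and neither gives monotonicity.

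*Scope.* The confidence bounds of Kumar and Kargaran use the hierarchy through assertion 2, so they apply unchanged. We have not altered their calibration arguments. Rounding is only a device in the proof, and $T_b$ is always computed from the original features.

## 6 Conclusion

The blockwise risk hierarchy follows from the effect of deleting one observation. The decrease in residual error gives monotonicity and the risk bound. The small change in the fitted value gives convergence, together with the explicit error bound (6).

## Appendix A. Finite-Block Accuracy and Noncompact Feature Spaces

This appendix is not needed for Theorem 2. Inequality (6) was derived without compactness, and it has the following further consequences.

**Corollary 3 (Covering bound and separable spaces).**

1. *If $U$ lies almost surely in a union of $M$ closed balls of radius $r\ge0$, then*
$$
0\le R_\kappa^*-\mathcal W_b\le4D\kappa r+\frac{2BM}b.\tag{7}
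$$

2. *If $(\mathcal U,d)$ is a separable pseudometric space, then $\mathcal W_b\uparrow R_\kappa^*$. Moreover, $T_n\to R_\kappa^*$ almost surely along the initial blocks of an iid sequence.*

**Proof.** For (7), take $F$ in (6) to be the set of centers.

In a separable space, let $F_M$ consist of the first $M$ terms of a dense sequence. The functions $\rho_{F_M}$ are bounded by $D$ and decrease pointwise to zero, so $\mathbb E[\rho_{F_M}(U)]\to0$. Letting $b\to\infty$ and then $M\to\infty$ in (6) gives $\mathcal W_b\uparrow R_\kappa^*$.

For the last claim, fix $b\ge2$ and $f\in\mathcal G$. The total error $(n-1)T_n$ is at least the sum of the minimum errors of $\lfloor n/b\rfloor$ consecutive disjoint blocks of size $b$. It is at most the total error of $f$. The ordinary strong law therefore gives, almost surely,

$$
\frac{b-1}{b}\,\mathcal W_b\le\liminf_nT_n\le\limsup_nT_n\le R(f).
$$

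Now let $b\to\infty$, and let $f$ run through a sequence whose risks tend to $R_\kappa^*$. ∎

*Comparison with the earlier bound.* For $\kappa,r>0$, Kumar and Kargaran (2026, Appendix A) obtain from the same cover the bound

$$
R_\kappa^*-\mathcal W_b\le 8D\kappa r+B\sqrt{\frac{M\log\bigl(1+\lceil D/(2\kappa r)\rceil\bigr)}{2b}} .
$$

If $M=O(r^{-p})$ balls suffice, this gives $O((\log b/b)^{1/(p+2)})$, whereas (7) gives $O(b^{-1/(p+1)})$. We do not claim that the latter exponent is optimal.

The order $M/b$ in (7) cannot be improved in general. Kumar and Kargaran (2026, Section 4.3) take $U$ uniform on $M\ge2$ points at mutual distance at least $D/\kappa$, with $Y$ independent of $U$ and uniform on $\{0,D\}$. Their exact formula for this example gives $R_\kappa^*-\mathcal W_b\sim B(M-1)/(4b)$ as $b\to\infty$, while (7) with $r=0$ gives $2BM/b$.
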